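\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[margin=2.5cm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Routing Achieves the Delay Region of Static Peer-to-Peer File Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source distributes one file over a fully connected peer-to-peer network. Data is infinitely divisible, every node is present throughout, and constant upload capacities are the only constraints. We describe explicitly the delay region, the set of finish-time vectors attainable with arbitrary coding, and prove that routing attains all of it. For $k$ peers, the minimum average finish time, with or without coding, is therefore the value of one linear program in $2k-1$ variables. Two examples mark the limits of the result. Coding can beat routing if peers stop uploading when they finish, and also if the file has two layers and peers differ in both resolution and deadline. With a single source and constant capacities, however, routing matches any code for any demands once the deadlines are stretched by a factor $4/3$.
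\end{abstract}

\section{Introduction}

The peers that download a file need not finish together. Serving some of them first delays the others, and the possible trade-offs form the \emph{delay region} of the network. This region determines the optimum of every objective that depends on the finish times, such as their maximum, their average or a weighted sum. We ask whether network coding enlarges it.

We use the fluid version of the uplink-sharing model of Mundinger, Weber and Weiss~\cite{mundinger}, in which any node can send to any other and only upload capacity is limited. When all peers have the same deadline, coding does not help~\cite{mundinger,chiu}, and the two-hop trees of Mutualcast~\cite{mutualcast} are optimal. Karag\"oz, Yavuz, Ho and Effros~\cite{karagoz} proved that routing remains optimal when peers demand different numbers of layers of a stream. Their theorem concerns rates, which corresponds to a common deadline, and they mention finish times as a separate objective. Their paper is our starting point. We let the peers differ in deadline, and then in both deadline and resolution.

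Average finish time was studied by Mehyar et al.~\cite{mehyar} and by Ezovski, Tang and Andrew~\cite{ezovski}, who claimed that it is minimized by minimizing the finish times one after another. Chang et al.~\cite{chang} disproved this with a linear program that allows coding, and showed that coding can win in a dynamically changing network. Weighted sums were studied in~\cite{xie}. The closest earlier work is that of Wu, Hu, Li and Chou~\cite{wu}. For a given finishing order, they described the delay region by a system of linear inequalities and achieved it with linear network coding. They also gave a routing scheme that is nearly optimal in experiments. To our knowledge, it has remained open whether routing attains the whole region.

We prove that it does, for any number of peers and any constant upload capacities, and we give an explicit membership test that takes $O(k^2)$ operations for $k$ peers (Corollary~\ref{region}). This yields the minimum average finish time over all finishing orders and all codes, together with a routing schedule that attains it (Corollary~\ref{average}). We then show that our theorem and that of~\cite{karagoz} cannot be merged: when both deadlines and resolutions differ, coding can be strictly better. It can also be strictly better for a single file if peers leave on finishing (Theorem~\ref{examples}). For a single source and constant capacities, its gain never exceeds $4/3$ (Theorem~\ref{gain}).

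\section{Problem Definition}\label{probdef}

The nodes are a source $p_0$ and peers $p_1,\ldots,p_k$, with upload capacities $C_0>0$ and $C_1,\ldots,C_k\ge0$. We write $S_m=C_0+\cdots+C_m$. The source has a file of length $L>0$, which $p_j$ needs by time $T_j$. The peers are numbered so that
$$0=T_0<T_1\le T_2\le\cdots\le T_k .$$
A peer may upload both before and after its deadline.

At blocklength $n$, the file is a uniformly random string of $\lceil nL\rceil$ bits. A \emph{code} is a finite list of transmissions. The sender, receiver, length and time of each are fixed in advance, and the times are positive and nondecreasing along the list. The vector $(T_1,\ldots,T_k)$ is \emph{achievable} if there are codes with $n\to\infty$ that satisfy the following.

\textit{i)} A transmission of the source is a function of the file.

\textit{ii)} A transmission of a peer is a function of what that peer received earlier in the list.

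\textit{iii)} In every interval $(s,t]$, node $p_v$ sends at most $nC_v(t-s)+o(n)$ bits, uniformly in $s$ and $t$.

\textit{iv)} With probability tending to one, each $p_j$ recovers the file from what it has received by time $T_j$.

The vector is \emph{achievable by routing} if, in addition, every transmitted bit is a copy of a predetermined bit of the file.

It is convenient to describe routing by a \emph{schedule}. Time is cut into finitely many intervals, called phases. The file, viewed as an interval of length $L$, is cut into finitely many parts. Each part has a list of transfers (sender, receiver, phase), in which the phases are nondecreasing and each sender is the source or an earlier receiver. In a phase of length $\tau$, node $p_v$ sends at most $C_v\tau$ in total. Peer $p_j$ receives each part in a phase that ends by $T_j$.

A vector is achievable by routing exactly when it has a schedule. Given a schedule, cut each phase into $\lfloor\sqrt n\rfloor$ equal slots and each part into as many equal fragments. In the $q$th slot of a phase, perform the transfers of that phase on the $q$th fragments. Conversely, given routing codes, use the intervals between deadlines as phases, delete repeated deliveries, and group the bits by their lists of transfers. Only finitely many lists are possible, so the group sizes divided by $n$ converge along a subsequence to a schedule. The same compactness argument shows that the set of capacity vectors that admit a schedule is closed.

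\section{Approach}

By time $T_j$, the network must have delivered $j$ copies of the file, so $S_kT_j\ge jL$. This count ignores a cost. A peer with a later deadline can help only after it has been given some data, and that data is overhead at every deadline before its own. A small amount suffices when the peer can forward it to many receivers, but more is needed when there are few. Since data cannot be taken back, different deadlines compete over how much the peer should hold.

For $1\le j\le m\le k$, define the margin
\begin{equation}\label{margin}
N_{j,m}=S_mT_j-C_j(T_j-T_{j-1})-jL .
\end{equation}
It is the capacity of $p_0,\ldots,p_m$ up to time $T_j$, less the demand due by then. The capacity of $p_j$ after $T_{j-1}$ is left out, since all earlier peers have finished by that time. Define backwards
\begin{equation}\label{recursion}
W_k=0,\qquad W_j=\min_{j<m\le k}\,\bigl(N_{j,m}+jW_m\bigr).
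\end{equation}
We will see that $W_j$ bounds the amount of data with which $p_{j+1},\ldots,p_k$ can help the first $j$ peers, and that the delay region is given by
\begin{equation}\label{main}
N_{j,j}+(j-1)W_j\ge0,\qquad j=1,\ldots,k .
\end{equation}
For $j=1$ this reads $C_0T_1\ge L$.

As with the dominant subsequence of margins in~\cite{karagoz}, some indices matter more than others.

\begin{dfn}
Let $\mu_j=\min_{1\le i\le j}T_i/i$ and $\mu_0=\infty$. An index $j\in\{1,\ldots,k\}$ is \emph{critical} if $\mu_j<\mu_{j-1}$.
\end{dfn}

The index $1$ is critical. We have $j\mu_j\le T_j$, with equality when $j$ is critical. The sequence $j\mu_j=\min(T_j,\,j\mu_{j-1})$ is nondecreasing.

Our schedule first gives each peer $p_v$ its own piece of the file, of length $C_vr_v$. Thus $r_v$ is the time that $p_v$ needs to upload its piece once. For a vector $r$, put
\begin{equation}\label{YG}
Y_v(j)=jC_v\min(r_v,\mu_j),\qquad G_j(r)=\sum_{v>j}\bigl(Y_v(j)-C_vr_v\bigr).
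\end{equation}
Here $Y_v(j)$ is the amount that $p_v$ can deliver from its piece to $j$ receivers by time $j\mu_j$, and $G_j(r)$ is the net contribution of the peers after $p_j$. The first lemma finds one choice of lengths that serves all critical deadlines at once. Both lemmas are proved in the Appendix.

\begin{lem}\label{envelope}
Suppose that all capacities are positive and (\ref{main}) holds. Then there are numbers $\rho_2\ge\cdots\ge\rho_k$ such that

(a) $\rho_v\ge\mu_{v-1}$ for $2\le v\le k$;

(b) $\rho_v=\rho_{v+1}$ whenever $v<k$ is not critical;

(c) $N_{j,j}+G_j(\rho)\ge0$ for every critical $j$.
\end{lem}

These lengths may add up to more than $L$. Pieces of such lengths would overlap, and overlap is where coding could help. The second lemma adjusts them so that they partition the file.

\begin{lem}\label{pieces}
Suppose in addition that $\mu_k(S_k-C_0)\le L$. Then there are a critical index $B$ and numbers $r_1,\ldots,r_k$ with $\sum_{v=1}^kC_vr_v=L$ such that

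(a) $\mu_B\le r_v\le\mu_{B-1}$ for $v\le B$, and $\mu_{v-1}\le r_v\le\mu_B$ for $v>B$;

(b) $r_v=r_{v+1}$ whenever $B<v<k$ and $v$ is not critical;

(c) $S_{j-1}T_j+C_jT_{j-1}+G_j(r)\ge jL$ for every critical $j\ge B$;

(d) $S_{j-1}\,j\mu_j+C_j(j-1)\mu_{j-1}+G_j(r)\ge jL$ for every noncritical $j>B$.
\end{lem}

\section{Converse Bound for the Delay Region}

The converse combines cut-set bounds~\cite{ahlswede} taken at different times.

\begin{thm}\label{converse}
If $(T_1,\ldots,T_k)$ is achievable, then there are real numbers $z_1,\ldots,z_k$ with
\begin{equation}\label{linear}
z_k=0,\qquad z_j\le N_{j,m}+jz_m\quad(1\le j\le m\le k).
\end{equation}
Moreover, whenever (\ref{linear}) has a solution, (\ref{main}) holds.
\end{thm}

\begin{proof}
Fix a code and divide all lengths by $n$. Let $E_j$ be the set of transmissions made by time $T_j$, except those that $p_j$ sends after $T_{j-1}$. Then $E_1\subseteq\cdots\subseteq E_k$. Let $z_j$ be the total length of the transmissions in $E_j$ from $\{p_0,\ldots,p_j\}$ to $\{p_{j+1},\ldots,p_k\}$. In particular $z_k=0$.

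Fix $j\le m$. For $1\le i\le j$, let $a_i$ be the total length of the transmissions in $E_j$ from $\{p_0,\ldots,p_m\}$ to $p_i$. By property ii, everything that the set $\{p_i,p_{m+1},\ldots,p_k\}$ knows at time $T_i$ is a function of the transmissions that have entered it by then. None of these is sent by $p_i$, so they all belong to $E_i$, and hence to $E_j$ and $E_m$. Their total length is at most $a_i+z_m$. Since $p_i$ decodes, $L\le a_i+z_m+o(1)$. Summing over $i$ gives
\begin{equation}\label{cut}
jL\le\sum_{i=1}^ja_i+jz_m+o(1).
\end{equation}
The transmissions counted by $a_1,\ldots,a_j$ and $z_j$ are distinct members of $E_j$, and all are sent by $p_0,\ldots,p_m$. By property iii,
\begin{equation}\label{budget}
\sum_{i=1}^ja_i+z_j\le S_mT_j-C_j(T_j-T_{j-1})+o(1).
\end{equation}
Add (\ref{cut}) and (\ref{budget}), and pass to a subsequence on which the bounded vector $z$ converges. This gives (\ref{linear}).

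For any solution of (\ref{linear}), the inequalities with $m>j$ give $z_j\le W_j$ by backward induction. The inequality with $m=j$ then gives
$$0\le N_{j,j}+(j-1)z_j\le N_{j,j}+(j-1)W_j .$$
\end{proof}

\section{A Routing Scheme that Achieves the Delay Region}

\begin{thm}\label{routing}
If (\ref{main}) holds, then $(T_1,\ldots,T_k)$ is achievable by routing.
\end{thm}

\begin{proof}
Each margin is nondecreasing in each capacity, so (\ref{main}) survives an increase of the capacities. By the closedness noted in Section~\ref{probdef}, we may assume that they are all positive.

If $\mu_k(S_k-C_0)>L$, let $r=L/(S_k-C_0)<\mu_k$, and use the intervals between deadlines as phases. In the first phase, the source gives the peers disjoint pieces of lengths $C_vr$. Starting at time $0$, each peer sends its piece at full rate to the other peers in index order. Then $p_j$ finishes by time $jr\le T_j$, as required.

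Otherwise take $B$ and $r$ from Lemma~\ref{pieces}. Partition the file into pieces $P_v$ of lengths $x_v=C_vr_v$, and call $p_v$ the \emph{owner} of $P_v$. Set $D_0=0$ and
$$
D_j=\begin{cases}T_j&\text{if $j\le B$ or $j+1$ is critical,}\\ j\mu_j&\text{otherwise.}\end{cases}
$$
Then $j\mu_j\le D_j\le T_j$, and all three are equal when $j$ is critical. The $D_j$ are nondecreasing. Indeed, if $D_j=j\mu_j$, then $D_j\le(j+1)\mu_{j+1}\le D_{j+1}$. If not, then $j<B$ or $j+1$ is critical, and $D_{j+1}=T_{j+1}$. Phase $j$ is the interval $(D_{j-1},D_j]$.

We will deliver the file to $p_j$ by the end of phase $j$. We first choose the transfers, and check at the end that every sender has what it sends. A transfer described in continuous time is cut at the phase boundaries.

\medskip
\textit{Step 1: The source sends the pieces.} In phase $1$ it sends $P_v$ to $p_v$ for every $v$. This is possible because $C_0T_1\ge L$.

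\medskip
\textit{Step 2: The owners forward their pieces.} Each peer starts at time $0$ and sends at full rate.

A peer $p_v$ with $v\le B$ sends $P_v$ to the other peers among $p_1,\ldots,p_B$, in index order. By Lemma~\ref{pieces}(a), this ends at time $(B-1)r_v\le T_{B-1}$, and each $p_j$ with $j<B$ is served by time $jr_v\le j\mu_{B-1}\le T_j$. If $B<k$, then $p_v$ goes on to send part of $P_v$ to $p_{B+1}$ until time $T_B$. The piece is long enough for this, because $T_B=B\mu_B\le Br_v$.

A peer $p_v$ with $v>B$ sends an amount $Y_v(j)-Y_v(j-1)$ of $P_v$ to $p_j$, for $j=1,\ldots,v-1$ in order, where $Y_v(0)=0$. These amounts lie in $[0,x_v]$, because $Y_v(j)$ is nondecreasing while $Y_v(j)/j$ is nonincreasing and at most $x_v$. They equal $x_v$ for $j\le B$, since $r_v\le\mu_B$. The transfer to $p_j$ ends by time $j\mu_j\le D_j$. Since $r_v\ge\mu_{v-1}$, the last one ends exactly at time $(v-1)\mu_{v-1}$.

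The peers $p_1,\ldots,p_B$ now receive the whole file on time. If $B=k$ we are done, so assume $B<k$.

\medskip
\textit{Step 3: Idle time is filled.} Call an index $v>B$ \emph{special} if $D_{v-1}>(v-1)\mu_{v-1}$, that is, if $p_v$ falls idle before phase $v$. In that case $v$ is critical, $v-1$ is not, and $v-1>B$. In particular, no two special indices are adjacent. Put $\mu=\mu_{v-1}=\mu_{v-2}$. Then $D_{v-2}=(v-2)\mu$, and $r_{v-1}=r_v\ge\mu$ by Lemma~\ref{pieces}. The length $\tau$ of phase $v-1$ satisfies
\begin{equation}\label{short}
\tau\le T_v-(v-2)\mu=v\mu_v-(v-2)\mu<2\mu\le2r_v .
\end{equation}
In Step 2, $p_v$ spends the first $\mu$ time units of this phase sending from $P_v$ to $p_{v-1}$. It spends the rest of the phase on the following tasks, starting each only when the previous one is complete.
\begin{itemize}
\item[($\alpha$)] It sends the rest of $P_v$ to $p_{v-1}$.
\item[($\beta$)] It \emph{claims} the points of the file outside $P_{v-1}$ that it is not yet scheduled to receive. Claiming a set uses as much upload capacity as sending it. For now, a claimed point counts as delivered to $p_v$. Step 5 makes this real.
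\item[($\gamma$)] If $v<k$, it sends $P_v$ to $p_{v+1}$.
\end{itemize}
Completing ($\gamma$) would mean uploading $P_v$ twice in this phase, which (\ref{short}) rules out. So if $v<k$, then $p_v$ is busy throughout the phase. Completing ($\alpha$) means uploading $P_v$ once in this phase, so
\begin{equation}\label{long}
\text{if ($\beta$) is completed, then }\tau\ge r_v=r_{v-1}.
\end{equation}
After this step, every peer $p_v$ with $v<k$ is busy exactly until time $D_{\max(v-1,B)}$. Its unused capacity therefore lies in phases $v$ and later. No point has been scheduled twice for the same peer.

\medskip
\textit{Step 4: Earlier nodes supply the rest.} For $j=B+1,\ldots,k$ in turn, send $p_j$ everything that it still lacks, using any unused capacity of $p_0,\ldots,p_{j-1}$ in phases $1,\ldots,j$.

To see that this is possible, consider the state just after Step 3. Let $\Phi_j$ be the unused capacity of $p_0,\ldots,p_{j-1}$ in phases $1,\ldots,j$, and let $\Psi_j$ be the total amount that $p_1,\ldots,p_j$ lack. Capacity that may be used for one peer may be used for every later peer. It therefore suffices to prove $\Phi_j\ge\Psi_j$ for all $j>B$.

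Fix $j>B$. The source has sent $L$, of which $\sum_{v>j}x_v$ went to peers after $p_j$. All transfers of a peer $p_v$ with $v<j$ take place by time $D_j$ and go to peers of index at most $\max(v,B)+1\le j$. Each $p_v$ with $v>j$ gives the first $j$ peers at least $Y_v(j)$. Let $Q_j$ be the capacity that $p_j$ has spent on earlier peers and on claims. Then
\begin{equation}\label{count}
\Phi_j-\Psi_j\ge S_{j-1}D_j+Q_j+G_j(r)-jL .
\end{equation}
There are three cases.

\textit{i)} If $j$ is not critical, then $Q_j=C_j(j-1)\mu_{j-1}$ and $D_j\ge j\mu_j$. The right side of (\ref{count}) is nonnegative by Lemma~\ref{pieces}(d).

\textit{ii)} Suppose that $j$ is critical, and either is not special or does not complete ($\beta$). Then $Q_j=C_jD_{j-1}=C_jT_{j-1}$ and $D_j=T_j$. The right side of (\ref{count}) is nonnegative by Lemma~\ref{pieces}(c).

\textit{iii)} If $j$ is special and completes ($\beta$), then $p_j$ lacks only points of $P_{j-1}$. Hence $\Psi_j\le\Psi_{j-1}+x_{j-1}$. Peer $p_{j-1}$ is idle throughout phase $j-1$, so (\ref{long}) gives $\Phi_j\ge\Phi_{j-1}+x_{j-1}$. Finally, $\Phi_{j-1}\ge\Psi_{j-1}$ by case i.

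\medskip
\textit{Step 5: Claims become relays.} Suppose that $p_v$ claimed a point $\xi$. Neither $p_v$ nor $p_{v-1}$ owns $\xi$, and $v-1$ is not special. So $\xi$ is sent to $p_{v-1}$ in one of the phases $1,\ldots,v-1$, either by its owner or by a node of index less than $v-1$. Redirect that transfer to $p_v$, keeping its sender and its phase. Let $p_v$ send $\xi$ to $p_{v-1}$ in phase $v-1$, using the capacity set aside for the claim. No load changes, and both peers receive $\xi$ by the end of phase $v-1$.

\medskip
It remains to check causality. Fix a point $\xi$. Rank the source first, the owner of $\xi$ second, and the other peers by index, except that $p_v$ is moved ahead of $p_{v-1}$ whenever $p_v$ claimed $\xi$. Every transfer of $\xi$ goes forward in this ranking.

The owner receives $\xi$ in phase $1$. Any other peer $p_v$ receives it by phase $v$ and forwards it only in phases $v$ and later, apart from a relay made in Step 5. Such a relay takes place in phase $v-1$, and $p_v$ then receives $\xi$ by phase $v-1$. Listing the transfers of $\xi$ by phase, and within a phase by the rank of the sender, therefore gives a valid list. All sets used above can be taken to be finite unions of intervals, so we have a schedule.
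\end{proof}

Theorems~\ref{converse} and~\ref{routing} together determine the region.

\begin{cor}\label{region}
In the model of Section~\ref{probdef}, the following are equivalent: $(T_1,\ldots,T_k)$ is achievable; it is achievable by routing; it satisfies (\ref{main}); the linear system (\ref{linear}) has a solution.
\end{cor}

Serving the fastest peers first is the rule used in earlier work~\cite{mehyar,ezovski}. An exchange argument justifies it for routing, and Corollary~\ref{region} carries it over to all codes.

\begin{cor}\label{average}
In the same model, number the peers so that $C_1\ge\cdots\ge C_k$. The minimum average finish time, over all finishing orders and all codes, is the minimum of $\frac1k\sum_jT_j$ subject to $0\le T_1\le\cdots\le T_k$ and (\ref{linear}). This is a linear program in $T_1,\ldots,T_k,z_1,\ldots,z_{k-1}$, and its value is attained by routing.
\end{cor}

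\begin{proof}
Take any achievable deadlines and, by Corollary~\ref{region}, a schedule that meets them. We may assume that each peer receives each part once. Suppose that a peer $p$ of capacity $C$ has a deadline no later than that of a peer $p'$ of capacity $C'>C$.

Modify the list of each part as follows. Of the two transfers into $\{p,p'\}$, direct the first to $p$ and the second to $p'$. Let $p$ make all the transfers that either of them made. The new lists are valid and meet the deadlines, using capacity $C+C'$ at $p$ and none at $p'$. Use the old schedule on a fraction $C/C'$ of the file and the new one on the rest. This needs capacity $C'$ at $p$ and $C$ at $p'$, so the two peers can exchange deadlines.

Repeated exchanges give the earliest deadlines to the fastest peers without changing the average. Now apply Corollary~\ref{region}, noting that the margins are linear in $T$.
\end{proof}

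\section{Layered Demands and Departing Peers}

The definitions of Section~\ref{probdef} extend directly to several independent messages held by the source, such as the layers of a video, and to peers that stop uploading at their deadlines.

\begin{thm}\label{examples}
In each of the following settings there are demands that coding can meet and routing cannot.

(A) Capacities are constant, there are two layers, and each peer demands either the first layer or both, by a single deadline.

(B) There is one file, and each peer has constant capacity until its deadline and uploads nothing afterwards.
\end{thm}

\begin{proof}
In both examples the source has capacity $1$, three peers $a,a',b$ have capacity $2$, and all other peers have capacity $0$. The first layer, which in (B) is the whole file, has length $6$. Six \emph{early} peers of capacity $0$ need it by time $6$, and $b$ needs it by time $27$. The remaining $m$ peers, including $a$ and $a'$, are the \emph{middle} peers.

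In (A), $m=6$ and the second layer has length $6$. All middle peers have deadline $15$. One of them, of capacity $0$, needs only the first layer. The other five need both.

In (B), $m=10$. Peers $a$ and $a'$ have deadline $9$, and the other eight middle peers have deadline $21$.

\textit{A code.} Cut the first layer into unit blocks $U_1,U_2,U_1',U_2',V_1,V_2$. By time $6$, the source sends $(U_1,U_2)$ to $a$, $(U_1',U_2')$ to $a'$ and $(V_1,V_2)$ to $b$. Each of the three forwards its pair to the early peers.

The source then sends $U_1\oplus U_1'$ to $b$, as in the butterfly network~\cite{ahlswede}. Peer $b$ sends its three blocks to every middle peer, starting with $a$ and $a'$. This ends at time $6+3m/2$, the last deadline of the middle peers. Peers $a$ and $a'$ exchange $U_2$ and $U_2'$, and decode the first layer by time $9$. Every other middle peer still needs the three blocks $U_1,U_2,U_2'$.

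In (A), treat $(6,15]$ as one phase. The source sends one half of the second layer to $a$ and the other half to $a'$. Each forwards its half to the four other peers that need it. The source, $a$ and $a'$ have $2$, $5$ and $5$ units of capacity left, which covers the $12$ outstanding blocks. In (B), $a$ and $a'$ each have $5$ units left in $(6,9]$, and the source has $14$ left in $(6,21]$. This covers the $24$ outstanding blocks. In both cases the source serves $b$ in $(21,27]$. Cutting the phases into slots, as in Section~\ref{probdef}, gives the required codes.

\textit{No schedule exists.} By time $6$, the source must send each point of the first layer exactly once, and nothing else. It must send each point to $a$, $a'$ or $b$, since otherwise that point cannot reach six peers. These three must then spend all of their $36$ units of capacity on the early peers, with no repeated delivery. Each sends $12$ units to six receivers, so each holds at least $2$. At time $6$ they therefore hold a partition of the first layer into three sets of length $2$, and the other middle peers hold nothing.

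Consider the period from time $6$ to the last deadline of the middle peers. These peers need $R=62$ units in (A) and $R=56$ units in (B). In both cases the total capacity in this period is $R+1$, of which $b$ has $3m$. Suppose that $b$ receives $u$ units in this period and supplies $w$ of the $R$ units needed. The other nodes supply at most $R+1-3m-u$ of them, so
$$w\ge3m-1+u .$$
As $w\le3m$, we have $u\le1$. A point that is new to $b$ is useful to at most $m-1$ middle peers: either $a$ or $a'$ already has it, or it lies in the second layer. Hence $w\le2m+(m-1)u$. It follows that $(m-2)u\ge m-1$, which contradicts $u\le1$.
\end{proof}

With constant capacities, the gain from coding is bounded, and it vanishes as the source's share of the total capacity tends to zero.

\begin{thm}\label{gain}
Let the capacities be constant, and let the source hold independent messages, each demanded by arbitrary peers with arbitrary positive deadlines. Put $c=C_0/S_k$ and
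$$s=\frac1{1-c+c^2}\le\frac43 .$$
If coding meets the deadlines, then routing meets the deadlines multiplied by $s$.
\end{thm}

\begin{proof}
We may multiply the capacities by $s$ instead of the deadlines. Use the intervals between deadlines as phases. Let the messages be $M_1,M_2,\ldots$, of lengths $L_1,L_2,\ldots$. In a given code, let $A_t$ be all that the source has sent, and $Z_{u,t}$ all that $p_u$ has received, by the end of phase $t$. Along a subsequence of blocklengths, the following limits exist:
$$a_l(t)=\lim\tfrac1nI(M_l;A_t\mid M_1,\ldots,M_{l-1}),\qquad
b_{u,l}(t)=\lim\tfrac1nI(M_l;Z_{u,t}\mid M_1,\ldots,M_{l-1}).$$
They start at zero and are nondecreasing in $t$. Since $Z_{u,t}$ is a function of $A_t$, we have $b_{u,l}(t)\le a_l(t)\le L_l$. By Fano's inequality, $b_{u,l}(t)=L_l$ once $M_l$ is due at $p_u$. By the chain rule, their sums over $l$ are the limits of $H(A_t)/n$ and $H(Z_{u,t})/n$. So in a phase of length $\tau$, the sum $\sum_la_l$ grows by at most $C_0\tau$, and $\sum_{u,l}b_{u,l}$ grows by at most $S_k\tau$.

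Divide every message into shares. Peer $p_v$ is assigned the fraction $\alpha_v=sC_v/S_k$, and the source is assigned the remaining fraction $\alpha_0=1-s(1-c)=sc^2$. By the end of phase $t$, the source sends each peer $p_v$ the first $\alpha_va_l(t)$ units of that peer's share of $M_l$. By the same time, each node $p_v$, including the source, sends every other peer $p_u$ the first $\alpha_vb_{u,l}(t)$ units of its own share.

This schedule is causal because $b_{u,l}\le a_l$, and it meets every deadline. In a phase of length $\tau$, peer $p_v$ sends at most $\alpha_vS_k\tau=sC_v\tau$. The source sends at most $s(1-c)C_0\tau+sc^2S_k\tau=sC_0\tau$.
\end{proof}

\section{Conclusion}

For one file in a static, fully connected network limited only by upload capacities, the delay region is given by (\ref{main}) and is achieved by routing. Coding is thus unnecessary when peers differ only in deadline, as it is when they differ only in resolution~\cite{karagoz}. It can be necessary when they differ in both, or when finished peers leave. We have not determined the exact region in those two settings, and we do not know whether the factor $4/3$ is the best possible.

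\begin{thebibliography}{11}
\bibitem{mundinger} J. Mundinger, R. Weber, and G. Weiss, ``Optimal scheduling of peer-to-peer file dissemination,'' \emph{J. Scheduling}, vol.~11, 2008; arXiv:cs/0606110.
\bibitem{chiu} D. M. Chiu, R. W. Yeung, J. Huang, and B. Fan, ``Can network coding help in P2P networks?'' in \emph{Proc. NetCod}, 2006.
\bibitem{mutualcast} J. Li, P. A. Chou, and C. Zhang, ``Mutualcast: An efficient mechanism for content distribution in a peer-to-peer (P2P) network,'' Microsoft Research technical report, 2004.
\bibitem{karagoz} B. Karag\"oz, S. Yavuz, T. Ho, and M. Effros, ``Multi-resolution video streaming in peer-to-peer networks,'' arXiv:1304.1858, 2013.
\bibitem{mehyar} M. Mehyar, W. Gu, S. H. Low, M. Effros, and T. Ho, ``Optimal strategies for efficient peer-to-peer file sharing,'' in \emph{Proc. IEEE ICASSP}, 2007.
\bibitem{ezovski} G. M. Ezovski, A. Tang, and L. L. H. Andrew, ``Minimizing average finish time in P2P networks,'' in \emph{Proc. IEEE INFOCOM}, 2009, pp.~594--602.
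\bibitem{chang} C. S. Chang, T. Ho, M. Effros, M. M\'edard, and B. Leong, ``Issues in peer-to-peer networking: A coding optimization approach,'' in \emph{Proc. NetCod}, 2010.
\bibitem{xie} B. Xie, M. van der Schaar, and R. D. Wesel, ``Minimizing weighted sum download time for one-to-many file transfer in peer-to-peer networks,'' arXiv:1002.3449, 2010.
\bibitem{wu} Y. Wu, Y. C. Hu, J. Li, and P. A. Chou, ``The delay region for P2P file transfer,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{ahlswede} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.
\bibitem{myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol.~6, no.~1, 1981.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{envelope}]
The case $k=1$ is immediate, so let $k\ge2$. We take the $\rho_v$ to be the slopes of a convex envelope, a device known elsewhere as ironing~\cite{myerson}.

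Let $K$ consist of the critical indices together with $k$. For $j\in K$, define
$$\widehat W_k=0,\qquad \widehat W_j=\min_{m\in K,\ m>j}\bigl(N_{j,m}+j\widehat W_m\bigr).$$
Backward induction gives $\widehat W_j\ge W_j$, so
\begin{equation}\label{hat}
N_{j,j}+(j-1)\widehat W_j\ge0\qquad(j\in K).
\end{equation}
Put $\gamma_j=S_k-S_j$. Then $0=\gamma_k<\cdots<\gamma_1$ and
\begin{equation}\label{difference}
N_{j,m}=N_{j,j}+(\gamma_j-\gamma_m)T_j .
\end{equation}
Let $g$ be the largest convex function on $[0,\gamma_1]$ with $g(\gamma_j)\le\widehat W_j$ for all $j\in K$. Call $j\in K$ a \emph{contact} if equality holds. The indices $1$ and $k$ are contacts, and $g$ is linear between consecutive contacts. Let $\rho_v$ be the slope of $g$ on $[\gamma_v,\gamma_{v-1}]$. Then $\rho_2\ge\cdots\ge\rho_k$, property (b) holds, and
$$g(\gamma_j)=\sum_{v>j}C_v\rho_v .$$

To prove (a), let $j<k$ be a contact, and let $m$ attain the minimum that defines $\widehat W_j$. By (\ref{difference}) and (\ref{hat}),
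$$j\widehat W_j=(j-1)\widehat W_j+N_{j,j}+(\gamma_j-\gamma_m)T_j+j\widehat W_m\ge(\gamma_j-\gamma_m)T_j+j\widehat W_m .$$
Hence
$$g(\gamma_j)-g(\gamma_m)\ge\widehat W_j-\widehat W_m\ge(\gamma_j-\gamma_m)\mu_j .$$
The largest slope of $g$ on $[\gamma_m,\gamma_j]$ is $\rho_{j+1}$, so $\rho_{j+1}\ge\mu_j$. For any $v\ge2$, let $j$ be the largest contact smaller than $v$. Then $\rho_v=\rho_{j+1}\ge\mu_j\ge\mu_{v-1}$.

For $j=k$, property (c) is (\ref{hat}). Let $j<k$ be critical, so that $j\mu_j=T_j$, and let $m$ be the largest index with $\rho_m\ge\mu_j$. By (a), $m>j$. Either $m=k$ or the slope of $g$ changes at $\gamma_m$, so $m$ is a contact. Therefore
\begin{align*}
G_j(\rho)&=(\gamma_j-\gamma_m)T_j+jg(\gamma_m)-g(\gamma_j)\\
&\ge(\gamma_j-\gamma_m)T_j+j\widehat W_m-\widehat W_j\\
&\ge(\gamma_j-\gamma_m)T_j-N_{j,m}=-N_{j,j}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pieces}]
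Take $\rho$ from Lemma~\ref{envelope}, and put $\rho_1=\infty$. For critical $j$, let
$$\sigma_j=\sum_{v=1}^kC_v\min(\rho_v,\mu_j).$$
The last critical index $j$ has $\mu_j=\mu_k$, and so $\sigma_j\le L$ by hypothesis. Let $J$ be the first critical index with $\sigma_J\le L$.

If $J=1$, set $B=1$ and $r_v=\min(\rho_v,\mu_1)$ for $v\ge2$. Choose $r_1\ge\mu_1$ so that $\sum_vC_vr_v=L$.

If $J>1$, let $I$ be the preceding critical index, so that $\mu_I=\cdots=\mu_{J-1}$. Consider the vectors
$$r_v=\theta\quad(v\le J),\qquad r_v=\min(\rho_v,\theta')\quad(v>J).$$
For $v\le J$ we have $\rho_v\ge\mu_{v-1}\ge\mu_I$. Thus $\sum_vC_vr_v$ equals $\sigma_J\le L$ at $\theta=\theta'=\mu_J$, and equals $\sigma_I>L$ at $\theta=\theta'=\mu_I$. Starting from the first of these points, raise $\theta$ to $\mu_I$ and then raise $\theta'$ to $\mu_I$, stopping as soon as the sum equals $L$. If we stop with $\theta'=\mu_J$, set $B=J$. Otherwise $\theta=\mu_I$, and we set $B=I$.

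\textit{Properties (a) and (b).} In every case, $r_v=\min(\rho_v,\theta')$ for $v>J$, with some $\theta'\in[\mu_J,\mu_B]$. Lemma~\ref{envelope}(a) then gives $\mu_{v-1}\le r_v\le\mu_B$ for these $v$. If $B=J$, the coordinates with $v\le J$ lie in $[\mu_B,\mu_{B-1}]$. If $B=I$, they equal $\mu_B$, which is $\mu_{v-1}$ for $B<v\le J$. This proves (a). Property (b) follows from Lemma~\ref{envelope}(b), because $r_1=\cdots=r_J$ and $J$ is critical.

\textit{Property (c).} Let $j\ge J$ be critical. For $v>j$ we have $r_v\le\rho_v$ and $\min(r_v,\mu_j)=\min(\rho_v,\mu_j)$. So $G_j(r)\ge G_j(\rho)$. Since $N_{j,j}=S_{j-1}T_j+C_jT_{j-1}-jL$, Lemma~\ref{envelope}(c) gives the claim.

The only other possibility is $j=B$. Here $C_0T_B\ge L$. By (a), $T_{B-1}\ge(B-1)r_v$ for $v\le B$, and $Y_v(B)=BC_vr_v$ for $v>B$. Therefore
$$S_{B-1}T_B+C_BT_{B-1}+G_B(r)\ge L+(B-1)\sum_{v=1}^kC_vr_v=BL .$$

\textit{Property (d).} Let $i\ge B$ be the last critical index before $j$, and put $\mu=\mu_i=\mu_{j-1}=\mu_j$. Since $T_{i-1}\le T_i=i\mu$, property (c) at $i$, multiplied by $j/i$, gives
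$$jL\le S_i\,j\mu+\sum_{v>i}\frac ji\bigl(Y_v(i)-C_vr_v\bigr).$$
For $i<v\le j$, the summand is at most $\frac ji(i-1)C_v\mu\le(j-1)C_v\mu$. For $v>j$, it is at most $Y_v(j)-C_vr_v$, because $\frac jiY_v(i)=Y_v(j)$. Hence
\[
jL\le S_i\,j\mu+(S_j-S_i)(j-1)\mu+G_j(r)\le S_{j-1}\,j\mu+C_j(j-1)\mu+G_j(r).\qedhere
\]
\end{proof}

\end{document}
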